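\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lemma}[tm]{Lemma}
\newtheorem{proposition}[tm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[tm]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[3]

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hub}{Hub}

\begin{document}

\title{Volatility estimation under slowly mixing noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{volatility estimation, microstructure noise, strong mixing, long memory, minimax rate, SIML method.}

\begin{abstract}
We determine the optimal rate exponent for estimating the integrated volatility of a continuous It\^o process with bounded coefficients from $n$ noisy observations with mesh $O(1/n)$. The noise is strictly stationary, independent of the price, and strongly mixing with $\alpha(k)=O(k^{-\gamma})$. Its law is unknown and need not have any moment. First, we construct a nonlinear estimator which does not use $\gamma$ and converges in probability at the rate $n^{-\min\{\gamma/(1+2\gamma),\,1/4\}}$, up to a power of $\log n$. For $\gamma>1/2$, a version tuned to the model class attains $n^{-1/4}$ with no logarithm, although the noise may have long memory. Second, we prove that the exponent is minimax optimal for every $\gamma>0$. Third, we show that for $\gamma<1$ every deterministic quadratic form in the returns is polynomially slower in the worst case, even for bounded noise. This applies to the SIML and Malliavin--Mancino estimators with deterministic cut-offs.
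\end{abstract}

\maketitle

\section{Introduction}

\subsection{Separating volatility from dependent noise}
A central task of high-frequency statistics is to recover the quadratic variation $[X]_1$ of a price process from observations $X_{t_k}+v_k$, $k=0,\dots,n$, where $v$ is the micro-structure noise. When $v$ is i.i.d.\ Gaussian, the best possible rate is $n^{-1/4}$, as shown by A.~Gloter and J.~Jacod \cite{GJ} (see also \cite{Re}).

The separating information maximum likelihood (SIML) method of N.~Kunitomo and S.~Sato \cite{KS} keeps only the low frequencies of the returns, where such a noise is weak. J.~Akahori, R.~Namba and A.~Watanabe \cite{ANW} explained the Fourier estimator of P.~Malliavin and M.~E.~Mancino \cite{MM} by the same principle. They also found that the noise in the initial observation alone can make both estimators inconsistent. They proposed an adjusted estimator, whose limit theory was later given by R.~Okamoto \cite{Ok}.

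This sensitivity raises a basic question. \emph{How little can be assumed about the noise if it is still to be separated from the volatility, and at what rate?} The results at the rate $n^{-1/4}$ for dependent noise that we know of, such as \cite{AMZ,Va,JLZ,LLV,DX}, assume at least finite fourth moments and summable autocovariances. Yet order flow, a main source of the noise, has long memory \cite{LMF}, and a noise with long memory is strong at low frequencies.

We answer the question on the scale of polynomial strong mixing. Let $X$ be a continuous It\^o process with bounded coefficients, observed with mesh $O(1/n)$. Let the noise be stationary and independent of $X$, with mixing coefficients $O(k^{-\gamma})$. We prove that the optimal exponent for convergence in probability is
\begin{equation}\label{exponent}
 \varrho(\gamma)=\min\left\{\frac{\gamma}{1+2\gamma},\ \frac14\right\}.
\end{equation}
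No moment of the noise is needed. Thus the classical exponent $1/4$ survives exactly when $\gamma\ge1/2$, well inside the range of long memory. For $\gamma<1$, no deterministic quadratic form in the returns attains \eqref{exponent}, whichever basis and frequency weights it uses.

The reason is that a strongly mixing noise can be strong at low frequencies only through rare events. A linear average retains these events, whereas a robust average repeated over many scales removes them. On a block of $L\ge\sqrt n$ observations, our filter reduces the noise to an unknown constant plus an error of about the size of the price increment. It fails with probability about $L^{-\gamma}$, and the constant cancels in the returns. Balancing $L^{-\gamma}$ against the sampling error $\sqrt{L/n}$ gives \eqref{exponent}.

Section \ref{results} contains the setting and the three theorems. The estimator is constructed and analyzed in Section \ref{upper}. Section \ref{lower} proves the two lower bounds, and Section \ref{conc} lists what remains open.

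\section{The optimal rate}\label{results}

\subsection{The Problem}
Let
\[
 X_t=X_0+\int_0^t b(s)\,\dd s+\int_0^t\sigma(s)\,\dd W_s,\qquad t\in[0,1],
\]
where $W$ is a Wiener process and $b,\sigma$ are progressively measurable on $(\Omega,\mathcal F,\PP,\{\mathcal F_t\})$. We observe
\[
 Y_k=X_{t_k}+v_k,\qquad k=0,1,\dots,n,
\]
at deterministic times $0=t_0<\dots<t_n=1$, and wish to estimate $[X]_1=\int_0^1\sigma(s)^2\,\dd s$. We write $\Delta Y=(Y_k-Y_{k-1})_{k=1}^n$.

For two $\sigma$-fields, put
\[
 \alpha(\mathcal A,\mathcal B)=\sup\{|\PP(E\cap F)-\PP(E)\PP(F)|:E\in\mathcal A,\ F\in\mathcal B\}.
\]
The strong mixing coefficient $\alpha(k)$ of $(v_i)_{i\in\mathbb Z}$ is this quantity for the $\sigma$-fields generated by $(v_i)_{i\le0}$ and $(v_i)_{i\ge k}$. For $\gamma>0$ and $A\ge2$, let $\mathcal P_n(\gamma,A)$ be the class of models such that
\begin{enumerate}[(i)]
\item $|b|\le A$, $|\sigma|\le A$ and $\max_k(t_k-t_{k-1})\le A/n$;
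\item $v$ is strictly stationary and independent of $\mathcal F_1$;
\item $\alpha(k)\le Ak^{-\gamma}$ for all $k\ge1$, and $\PP(|v_0|>A)\le1/4$.
\end{enumerate}
The last condition only fixes a scale: every random variable satisfies it for some $A$. The noise need not be centered, symmetric or continuously distributed, and it is present in the initial observation. No regularity of $\sigma$ is assumed.

\subsection{The results}

\begin{tm}\label{thm-upper}
\begin{enumerate}[{\bf (a)}]
\item There are estimators $\widehat V_n$, depending only on $Y_0,\dots,Y_n$, such that for every $\gamma>0$ and $A\ge2$,
\[
 \lim_{n\to\infty}\ \sup_{\mathcal P_n(\gamma,A)}
 \PP\left(|\widehat V_n-[X]_1|>5(\log n)^{25}n^{-\varrho(\gamma)}\right)=0.
\]
\item Let $\gamma>1/2$ and $A\ge2$. There are estimators $V_n$ and a constant $C$, both depending on $(\gamma,A)$, such that for all large $n$ and all $y>0$,
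\[
 \sup_{\mathcal P_n(\gamma,A)}\PP\left(|V_n-[X]_1|>y\,n^{-1/4}\right)\le C/y.
\]
\end{enumerate}
\end{tm}

\begin{tm}\label{thm-lower}
Let $\gamma>0$, $A\ge2$ and
\[
 \varepsilon_n=\max\left\{n^{-1/4},\ n^{-\gamma/(1+2\gamma)}(\log n)^{-2/(1+2\gamma)}\right\}.
\]
There is $\kappa>0$ such that
\[
 \liminf_{n\to\infty}\ \inf_{V}\ \sup_{\mathcal P_n(\gamma,A)}
 \PP\left(|V-[X]_1|\ge\kappa\varepsilon_n\right)\ge\frac14,
\]
where $V$ ranges over all estimators. The bound persists if we require that $t_k=k/n$, that $X=\sqrt c\,W$ with a constant $c\in[1,2]$, and that the noise be either i.i.d.\ $N(0,1)$ or bounded by $1$.
\end{tm}

We call an estimator \emph{quadratic} if it equals $Q_0+n\,\Delta Y^\top Q\,\Delta Y$ for a deterministic number $Q_0$ and a deterministic symmetric matrix $Q$. With deterministic tuning parameters, the three estimators studied in \cite{ANW} are quadratic. So are realized kernels and the usual multi-scale and pre-averaging estimators.

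\begin{tm}\label{thm-quad}
Let $0<\gamma<1$ and $A\ge2$. There is $\kappa>0$ such that, for all large $n$, every quadratic estimator $V$ satisfies
\[
 \sup_{\mathcal P_n(\gamma,A)}
 \PP\left(|V-[X]_1|>\kappa\,(n^{\gamma}\log n)^{-1/(2+2\gamma)}\right)\ge\frac1{300}.
\]
The bound persists if we require that $t_k=k/n$, that $X=\sqrt c\,W$ with $c\in\{1,2\}$, and that $|v_k|\le1$.
\end{tm}

Note that $\gamma/(2+2\gamma)<\varrho(\gamma)$ for all $\gamma<1$. At $\gamma=1/2$ the two exponents are $1/6$ and $1/4$.

\begin{remark}
Here is a noise with long memory that is covered, in the spirit of the order-splitting model of \cite{LMF}. At each integer time, an independent Poisson$(1)$ number of orders start. Each has an independent symmetric sign and an independent duration $D$ with $\PP(D>k)\asymp k^{-1-\gamma}$. Let $v_k$ be the sum of the signs of the orders active at time $k$. Then $\Cov(v_0,v_k)$ is the mean number of orders active at both $0$ and $k$, which is $\asymp k^{-\gamma}$. Deleting these orders makes $(v_i)_{i\le0}$ and $(v_i)_{i\ge k}$ independent, so $\alpha(k)=O(k^{-\gamma})$. For $1/2<\gamma\le1$ the long-run variance of $v$ is infinite, and Theorem \ref{thm-upper} still gives the rate $n^{-1/4}$.
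\end{remark}

\begin{remark}
Among the earlier works, \cite{AMZ} assumes exponential mixing, \cite{Va,JLZ,LLV} assume sufficiently fast polynomial mixing, and \cite{DX} treats moving averages. They prove central limit theorems, and some of them allow heteroskedastic or endogenous noise. We do neither. The closest precursor of our estimator is due to P.~A.~Mykland and L.~Zhang \cite{MZ}, who replace pre-averaging by one round of M-estimation. Iterated robust averages appear in \cite{RB,DY}, and nested blocks with gaps are used for mixing sequences in \cite{MPR}.
\end{remark}

\section{The iterated Huber estimator}\label{upper}

\subsection{The filter and the estimator}
For $u>0$, let $\psi_u(x)=\max\{-u,\min\{u,x\}\}$. Huber's location estimator \cite{Hu}, denoted by $\Hub_u(x_1,\dots,x_K)$, is the smallest zero of $\theta\mapsto\sum_i\psi_u(x_i-\theta)$. Like the median, it is nondecreasing in each argument and commutes with translations. It equals the arithmetic mean whenever $\max_ix_i-\min_ix_i<u$.

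Let $q$ be a large integer, let $J>q+1$, and choose integers $K_j\in[j^4,2j^4]$ for $q\le j<J$. Put
\[
 L_q=2^q,\quad L_{j+1}=(K_j+1)L_j,\qquad N_{q+1}=1,\quad N_{j+1}=K_jN_j\quad(j>q).
\]
For $q<j\le J$, define
\[
 d_j=N_j^{-1/2}+(L_j/n)^{1/2},\qquad s_j=j^2N_j^{-1/2}+j^3(L_j/n)^{1/2}.
\]
The following relations hold once $q$ exceeds an absolute constant:
\begin{gather}
 2^j\le L_j\le(3j^4)^j,\qquad L_{j+1}\le3j^4L_j,\qquad N_j\ge3^{-q}L_j,\label{sizes}\\
 j^2d_j\le s_j\le j^3d_j,\qquad d_{j+1}\ge K_j^{-1/2}d_j,\qquad s_{j+1}\ge K_j^{-1/2}s_j.\label{scales}
\end{gather}
For the last inequality in \eqref{sizes}, note that $L_j/N_j=L_{q+1}\prod_{q<i<j}(1+1/K_i)\le6q^42^q$.

Let $Z_{q+1}(k)$ be the lower median of $Y_{k+iL_q}$, $0\le i<K_q$. For $q<j<J$, let
\begin{equation}\label{filter}
 Z_{j+1}(k)=\Hub_{4s_j}\big(Z_j(k),Z_j(k+L_j),\dots,Z_j(k+(K_j-1)L_j)\big).
\end{equation}
By induction, $Z_j(k)$ uses only observations with indices in $[k,k+L_j-L_{j-1})$. We call this interval its \emph{window}. The windows of the arguments in \eqref{filter} are at distance at least $L_{j-1}$ from one another.

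Now suppose that $q\le\lceil\log\log n\rceil$, that $n$ is large, and that $\sqrt n\le w\le n/8$. We fix $J$ and the $K_j$ so that
\begin{equation}\label{plan}
 w\le L_J\le2w.
\end{equation}
To do so, take the largest $J$ for which the choice $K_j=j^4$ gives $L_J\le w$. Then raise the $K_j$ one unit at a time until $L_J\ge w$. Each step at most doubles $L_J$, and the target is reached because $(3/2)^{J-q}>J^4+1$ for large $n$.

Write $L=L_J$, $s=s_J$, $m=\lfloor n/L\rfloor$ and $Z^i=Z_J(iL)$ for $0\le i<m$. The estimator is
\begin{equation}\label{estimator}
 V(q,w)=\sum_{i=1}^{m-3}\psi_{4s}(Z^{i+1}-Z^i)\,\psi_{4s}(Z^{i+2}-Z^{i-1}).
\end{equation}
This is a clipped form of B.~Zhou's estimator \cite{Zh}, applied to the filtered prices.

In the rest of this section the model belongs to $\mathcal P_n(\gamma,A)$. We assume $\gamma\le1$, which is no loss since the classes decrease in $\gamma$. The letter $C$ denotes constants depending only on $(\gamma,A)$, and $\|\cdot\|_r$ is the $L^r$ norm. By \eqref{sizes}, for $q<j\le J$,
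\begin{equation}\label{aj}
 a_j:=\alpha(L_{j-1})\le Cj^4L_j^{-\gamma}.
\end{equation}
Also by \eqref{sizes}, any term of the form $e^{-j^2/C}$ is $O(L_j^{-1})$.

\subsection{Concentration of the filtered noise}
We use Ibragimov's inequality \cite[Theorem 17.2.1]{IL}: if $f$ and $g$ are real, bounded and measurable with respect to $\mathcal A$ and $\mathcal B$, then
\begin{equation}\label{ibr}
 |\Cov(f,g)|\le4\alpha(\mathcal A,\mathcal B)\|f\|_\infty\|g\|_\infty.
\end{equation}
For complex variables it holds with $16$ in place of $4$. The next lemma is of a standard kind (compare \cite[Chapters 5 and 6]{Rio}).

\begin{lemma}\label{compare}
Let $U_1,\dots,U_K$ be real random variables with $|U_i|\le B$. Suppose that the mixing coefficient between $(U_1,\dots,U_{i-1})$ and $U_i$ is at most $a$ for each $i$. Let $S=\sum_i(U_i-\E U_i)$, and let $S^*$ be the same sum for independent variables with the same marginal laws. Then
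\[
 \PP(|S|\ge2x)\le\PP(|S^*|>x)+CKaB/x,\qquad x>0.
\]
\end{lemma}

\begin{proof}
Since $|e^{\sqrt{-1}tU_i}-1|\le B|t|$, repeated use of \eqref{ibr} shows that the characteristic functions of $S$ and $S^*$ differ by at most $16KaB|t|$. Fix an even smooth function $\chi$ with $1_{[-1,1]}\le\chi\le1_{(-2,2)}$. Fourier inversion gives $|\E\chi(S/x)-\E\chi(S^*/x)|\le CKaB/x$, and the claim follows.
\end{proof}

Let $\xi_j(k)$ be the output of the same filter, with the same thresholds, applied to $v$ instead of $Y$. Its law does not depend on $k$, and we omit $k$ when convenient. In the following lemma the center $\mu_j$ may change with the level. This is why no centering or symmetry of the noise is required.

\begin{lemma}\label{noise}
There is $q_0=q_0(\gamma,A)$ with the following property. If $q\ge q_0$, there are numbers $\mu_j$, $q<j\le J$, such that, with $\eta_j=\psi_{s_j}(\xi_j-\mu_j)$,
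\begin{equation}\label{induction}
 p_j:=\PP(|\xi_j-\mu_j|>s_j)\le j^{11}L_j^{-\gamma},\qquad \sd(\eta_j)\le(A+2)d_j.
\end{equation}
Here $\sd$ denotes the standard deviation.
\end{lemma}

\begin{proof}
Since $L_j\ge2^j$, any fixed power of $j$ times $L_j^{-\gamma/2}$ is uniformly small for $j\ge q_0$ when $q_0$ is large. We use this without further comment. Put $\beta_j=\sd(\eta_j)/d_j$. We prove by induction the bound on $p_j$ together with
\[
 \beta_j\le A+1+\sum_{q<i<j}i^{-2}.
\]

\emph{The first level.} Take $\mu_{q+1}=0$. If $|\xi_{q+1}|>A$, then at least half of its $K_q$ inputs exceed $A$ in modulus. Lemma \ref{compare} for the indicators of these events, with $x=K_q/8$, and Hoeffding's inequality give
\[
 \PP(|\xi_{q+1}|>A)\le2e^{-K_q/32}+C\alpha(L_q)\le Cq^4L_{q+1}^{-\gamma}.
\]
This bounds $p_{q+1}$, since $s_{q+1}\ge A$. Moreover $d_{q+1}\ge1$, so that
\[
 \sd(\eta_{q+1})\le A+s_{q+1}\PP(|\xi_{q+1}|>A)^{1/2}\le(A+1)d_{q+1}.
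\]

\emph{The tail at level $j+1$.} Suppose that the claims hold at level $j$. In particular $p_j\le0.1$. The function
\[
 g(\theta)=\E\psi_{4s_j}(\xi_j-\theta)
\]
is continuous and nonincreasing. We have $g(\mu_j-2s_j)\ge0.9s_j-0.4s_j>0$, and likewise $g(\mu_j+2s_j)<0$. Let $\mu_{j+1}$ be a zero of $g$ between these two points.

For $|\theta-\mu_j|\le3s_j$, the variable $\psi_{4s_j}(\xi_j-\theta)$ equals $\eta_j+\mu_j-\theta$ on the event $\{|\xi_j-\mu_j|\le s_j\}$. Hence $g$ decreases with slope at least $0.9$ on this range of $\theta$, and there
\begin{equation}\label{sdpsi}
 \sd\big(\psi_{4s_j}(\xi_j-\theta)\big)\le(A+2)d_j+8s_j\sqrt{p_j}\le s_j/j.
\end{equation}
Put $y=s_j/\sqrt{K_j}$ and $\theta_\pm=\mu_{j+1}\pm y$. Then $g(\theta_+)\le-0.9y$ and $g(\theta_-)\ge0.9y$. If $|\xi_{j+1}(0)-\mu_{j+1}|>y$, the sum
\[
 \sum_{0\le i<K_j}\psi_{4s_j}(\xi_j(iL_j)-\theta)
\]
is nonnegative at $\theta_+$ or nonpositive at $\theta_-$. In either case it deviates from its mean by at least $0.9s_j\sqrt{K_j}$.

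Apply Lemma \ref{compare} with $B=4s_j$, $a=a_j$ and $x=0.45s_j\sqrt{K_j}$. By \eqref{sdpsi} and Bernstein's inequality,
\[
 \PP(|S^*|>x)\le2\exp\left(-\frac{x^2}{2(K_js_j^2/j^2+8s_jx/3)}\right)\le2e^{-j^2/C},
\]
because $\sqrt{K_j}\ge j^2$. Since $y\le s_{j+1}$, we obtain from \eqref{sizes} and \eqref{aj}
\[
 p_{j+1}\le4e^{-j^2/C}+Cj^2a_j\le Cj^{10}L_{j+1}^{-\gamma}\le(j+1)^{11}L_{j+1}^{-\gamma}.
\]

\emph{The variance at level $j+1$.} Let $\bar\eta_j$ be the mean of $\eta_j(iL_j)$, $0\le i<K_j$. If all the inputs of $\xi_{j+1}(0)$ lie within $s_j$ of $\mu_j$, Huber's estimator is their mean. Thus
\begin{equation}\label{linear}
 \PP\big(\eta_{j+1}(0)\ne\psi_{s_{j+1}}(\bar\eta_j+\mu_j-\mu_{j+1})\big)\le K_jp_j.
\end{equation}
By \eqref{ibr}, $\Var(\bar\eta_j)\le\Var(\eta_j)/K_j+4a_js_j^2$. A $1$-Lipschitz map does not increase the standard deviation, and so
\[
 \sd(\eta_{j+1})\le K_j^{-1/2}\sd(\eta_j)+2s_j\sqrt{a_j}+2s_{j+1}\sqrt{K_jp_j}.
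\]
Dividing by $d_{j+1}$ and using \eqref{scales}, we get
\[
 \beta_{j+1}\le\beta_j+Cj^5(\sqrt{a_j}+\sqrt{p_j})\le\beta_j+j^{-2}.
\]
This closes the induction.
\end{proof}

From now on we assume $q\ge q_0$.

\subsection{Near-linearity in the price}
Let $\bar X_j(k)$ be obtained from $(X_{t_l})_l$ by replacing the median and all the Huber estimators in the filter with arithmetic means. We need to control
\[
 R_j(k)=Z_j(k)-\xi_j(k)-\bar X_j(k).
\]
By the exponential martingale inequality, the oscillation $D$ of $X$ over $l\le n$ consecutive sampling intervals satisfies
\begin{equation}\label{osc}
 \PP\big(D>\lambda\sqrt{l/n}\big)\le Ce^{-\lambda^2/C},\qquad\lambda>0.
\end{equation}

\begin{lemma}\label{remainder}
For $1\le r\le2$ and $0\le k\le n-L_J$, we have $\|R_J(k)\|_r\le C\mathcal R_r$, where
\[
 \mathcal R_r=n^{-1/2}\Big(3^{q/2}+\sum_{q<j<J}j^{17}L_j^{1/2-\gamma/r}\Big).
\]
\end{lemma}

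\begin{proof}
Let $D_j(k)$ be the oscillation of $X_{t_l}$ over the window of $Z_j(k)$. The filter is monotone and commutes with translations. Therefore $Z_j(k)-\xi_j(k)$ lies between the minimum and the maximum of $X_{t_l}$ on that window. So does $\bar X_j(k)$, whence
\begin{equation}\label{crude}
 |R_j(k)|\le D_j(k).
\end{equation}
In particular $\|R_{q+1}(k)\|_r\le C3^{q/2}n^{-1/2}$.

Let $j>q$. Suppose that $D_{j+1}(k)\le s_j$ and that all the inputs of $\xi_{j+1}(k)$ lie within $s_j$ of $\mu_j$. Then the inputs of $Z_{j+1}(k)$ lie in an interval of length $3s_j$. Both Huber estimators are now means, and $R_{j+1}(k)$ is the mean of the $R_j(k+iL_j)$. In all other cases we use \eqref{crude}. Since $v$ is independent of $X$,
\begin{align*}
 \|R_{j+1}(k)\|_r\le{}&\max_i\|R_j(k+iL_j)\|_r+\|D_{j+1}(k)\|_r(K_jp_j)^{1/r}\\
 &+\|D_{j+1}(k)1_{\{D_{j+1}(k)>s_j\}}\|_r.
\end{align*}
We have $s_j\ge(j/2)\sqrt{L_{j+1}/n}$. By \eqref{osc} and Lemma \ref{noise}, the last two terms are therefore at most $Cj^{17}n^{-1/2}L_j^{1/2-\gamma/r}$. Summing over $j$ proves the lemma.
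\end{proof}

\subsection{The error of the estimator}
Put $\delta=\sqrt{L/n}$, so that $m\le\delta^{-2}$. Since $L\ge\sqrt n$, \eqref{sizes} gives
\begin{equation}\label{top}
 d_J\le2\cdot3^{q/2}\delta,\qquad J^3\delta\le s\le2\cdot3^{q/2}J^3\delta,\qquad J\le\log_2n.
\end{equation}
Write $\xi^i,\eta^i,\bar X^i,R^i$ for the level-$J$ quantities at $k=iL$. Let $D^i$ be the oscillation of $X$ on $[t_{(i-1)L},t_{(i+3)L}]$.

\begin{proposition}\label{error}
Let $1\le r\le4/3$ and $1/r+1/r'=1$. Suppose that $\Theta\ge\delta$ is an upper bound for $\|\eta_J-\E\eta_J\|_{r'}$ and for all the $\|D^i\wedge s\|_{r'}$. Then $\PP(|V(q,w)-[X]_1|>y)\le C\mathcal E/y$ for all $y>0$, where
\[
 \mathcal E=\Theta+\sqrt m\,\Theta^2+m\mathcal R_r\Theta+ms^2J^{11}L^{-\gamma}.
\]
\end{proposition}

\begin{proof}
Let $\tilde Z^i=\bar X^i+\eta^i$ and
\[
 \tilde V=\sum_{i=1}^{m-3}(\tilde Z^{i+1}-\tilde Z^i)(\tilde Z^{i+2}-\tilde Z^{i-1}).
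\]

\emph{Reduction to $\tilde V$.} Let $G_i$ be the event that $D^i\le s$ and $|\xi^l-\mu_J|\le s$ for $i-1\le l\le i+2$. On $G_i$ the four values $Z^l$ lie in an interval of length $3s$, so the $i$th term of \eqref{estimator} is not clipped. Also $Z^l=\tilde Z^l+\mu_J+R^l$ there. By \eqref{crude}, the $i$th terms of $V(q,w)$ and $\tilde V$ differ on $G_i$ by at most
\[
 4\Big(\sum_{l=i-1}^{i+2}|R^l|\Big)\Big(D^i\wedge s+\sum_{l=i-1}^{i+2}|\eta^l-\E\eta^l|\Big).
\]
By H\"older's inequality this has mean at most $C\mathcal R_r\Theta$. Outside $G_i$ the difference is at most $C(s^2+(D^i)^2)$. By independence, \eqref{osc} and \eqref{top}, this contributes at most $Cs^2(p_J+e^{-J^2/C})$ to the mean. Hence $\E|V(q,w)-\tilde V|\le C\mathcal E$.

We now expand $\tilde V$ into a price term, a cross term and a noise term.

\emph{The price term.} We can write $\bar X^i=X_0+\int_0^1F_i\,\dd X$, where $F_i$ is deterministic and nonincreasing, equals $1$ up to $t_{iL}$, and vanishes after $t_{(i+1)L}$. Put $\varphi_i=F_{i+1}-F_i$ and $\tilde\varphi_i=F_{i+2}-F_{i-1}$. Both take values in $[0,1]$ and vanish outside $(t_{(i-1)L},t_{(i+3)L}]$, and $\varphi_i\tilde\varphi_i=\varphi_i$. The variables
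\[
 \int\varphi_i\sigma\,\dd W\int\tilde\varphi_i\sigma\,\dd W-\int\varphi_i\sigma^2\,\dd t
\]
have conditional mean zero given $\mathcal F_{t_{(i-1)L}}$ and $L^2$ norm at most $C\delta^2$. They are orthogonal when their indices differ by at least $4$. Their sum thus has $L^2$ norm at most $C\sqrt m\,\delta^2\le C\delta$. The drift changes each product by at most $C\delta^3$ in $L^1$. Finally, $\sum_i\varphi_i=F_{m-2}-F_1$ equals $1$ outside a set of length $C\delta^2$. Consequently,
\[
 \E\Big|\sum_i\int\varphi_i\,\dd X\int\tilde\varphi_i\,\dd X-[X]_1\Big|\le C\delta.
\]

\emph{The cross term.} It equals $\int f\,\dd X$, where
\[
 f=\sum_i\big\{(\eta^{i+2}-\eta^{i-1})\varphi_i+(\eta^{i+1}-\eta^i)\tilde\varphi_i\big\}.
\]
Since $\sum_i\varphi_i\le1$ and $\sum_i\tilde\varphi_i\le3$, we have $\|f(t)\|_2\le8\Theta$. Conditioning on $v$ gives $\|\int f\,\dd X\|_2\le C\Theta$.

\emph{The noise term.} It equals $\sum_iU_i$, where $U_i=(\eta^{i+1}-\eta^i)(\eta^{i+2}-\eta^{i-1})$. We have $|U_i|\le4s^2$, and $\|U_i\|_2\le4\Theta^2$ since $r'\ge4$. The mean of $U_i$ is a signed sum of four covariances between distinct windows, so $|\E U_i|\le16a_Js^2$. Apply Lemma \ref{compare} to each residue class of $i$ modulo $4$, using $\PP(|S^*|>x)\le\|S^*\|_2/x$. This gives
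\[
 \PP\Big(\Big|\sum_iU_i\Big|>y\Big)\le C(\sqrt m\,\Theta^2+ma_Js^2)/y\le C\mathcal E/y.
\]
The four bounds together prove the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
{\bf (a)} It suffices to treat $\gamma\le1/2$. Take $q=\lceil\log\log n\rceil$, which is at least $q_0(\gamma,A)$ for large $n$. We use Proposition \ref{error} with $r=1$ and $\Theta=2s$. As $L_j^{1/2-\gamma}$ is nondecreasing and at least $1$,
\[
 \mathcal R_1\le C3^{q/2}J^{18}\delta L^{-\gamma}.
\]
Together with \eqref{plan} and \eqref{top}, this yields
\begin{equation}\label{biasvar}
 \mathcal E\le C3^qJ^{21}(\delta+L^{-\gamma})\le C(\log n)^{23}\big(\sqrt{w/n}+w^{-\gamma}\big).
\end{equation}

We choose $w$ by Lepski's method \cite{Le}. Let $\mathcal W$ be the set of powers of $2$ in $[\sqrt n,n/8]$, and put $\lambda(w)=(\log n)^{25}\sqrt{w/n}$. Let $\hat w$ be the smallest $w\in\mathcal W$ such that
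\[
 |V(q,w)-V(q,w')|\le2\lambda(w')\quad\text{for all }w'\in\mathcal W\text{ with }w'\ge w.
\]
Set $\widehat V_n=V(q,\hat w)$, and $\widehat V_n=0$ for the finitely many $n$ for which this is undefined. Neither $\gamma$ nor $A$ enters this definition.

Let $w_*$ be the smallest element of $\mathcal W$ that is at least $n^{1/(1+2\gamma)}$. For $w\ge w_*$ we have $w^{-\gamma}\le\sqrt{w/n}$. By \eqref{biasvar} and a union bound, with probability at least $1-C/\log n$,
\[
 |V(q,w)-[X]_1|\le\lambda(w)\quad\text{for all }w\in\mathcal W\text{ with }w\ge w_*.
\]
On this event $\hat w\le w_*$, and hence
\[
 |\widehat V_n-[X]_1|\le3\lambda(w_*)\le5(\log n)^{25}n^{-\gamma/(1+2\gamma)}.
\]

{\bf (b)} Let $1/2<\gamma\le1$ and $V_n=V(q_0,\sqrt n)$. Then $\delta\asymp n^{-1/4}$. Fix $r\in(1,4/3]$ with $\gamma/r>1/2$. The series in Lemma \ref{remainder} converges, so $\mathcal R_r\le Cn^{-1/2}$.

We claim that $\Theta=C\delta$ is admissible. For $D^i$ this follows from \eqref{osc}. For the noise, put $j=J-1$. By \eqref{scales}, \eqref{induction}, \eqref{top} and $K_j\ge j^4$,
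\[
 K_j^{-1/2}\sd(\eta_j)\le C\delta,\qquad s_j/K_j\le d_J\le C\delta.
\]
Lemma \ref{compare} and Bernstein's inequality give, for $x\ge1$,
\[
 \PP(|\bar\eta_j-\E\bar\eta_j|\ge2x\delta)\le2e^{-x/C}+CJ^4a_j.
\]
Moreover $|\bar\eta_j-\E\bar\eta_j|\le2s_j\le CJ^4\delta$, and $a_j$ decays as a power of $n$. Integrating the tail, we get $\|\bar\eta_j-\E\bar\eta_j\|_{r'}\le C\delta$. Since $p_j$ also decays as a power of $n$, \eqref{linear} gives
\[
 \|\eta_J-\E\eta_J\|_{r'}\le2\|\bar\eta_j-\E\bar\eta_j\|_{r'}+4s(K_jp_j)^{1/r'}\le C\delta.
\]
This proves the claim. As $m\le\sqrt n$, we conclude that
\[
 \mathcal E\le C\big(n^{-1/4}+(\log n)^{17}n^{-\gamma/2}\big)\le Cn^{-1/4}.\qedhere
\]
\end{proof}

\section{Loss of information caused by rare bursts of noise}\label{lower}

\subsection{A shot noise}
In this section $t_k=k/n$ and $X=\sqrt c\,W$. We build a noise that vanishes most of the time and nevertheless imitates extra volatility. A construction on a fixed dyadic grid would not be mixing, even after a random shift, since the past would reveal the position of the grid. We therefore use all the translates of the Haar system, as in \cite{CD}.

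Let $w=2^H\le n$. For $1\le j\le H$ and $x\in\mathbb Z$, define unit vectors in $\ell^2(\mathbb Z)$ by
\[
 e_{j,x}=2^{-j/2}\big(1_{(x,x+2^{j-1}]}-1_{(x+2^{j-1},x+2^j]}\big),\qquad f_x=w^{-1/2}1_{(x,x+w]}.
\]
For each $u\in\{0,\dots,w-1\}$, the $e_{j,x}$ with $x\equiv u\pmod{2^j}$ and the $f_x$ with $x\equiv u\pmod w$ form an orthonormal basis. Average the corresponding resolutions of the identity over $u$, and restrict to the coordinates $1,\dots,n$. Writing $\mathbf e_{j,x}\in\mathbb R^n$ for the restriction of $e_{j,x}$, we obtain
\begin{equation}\label{frame}
 \sum_{j,x}2^{-j}\mathbf e_{j,x}\mathbf e_{j,x}^\top=I_n-\Gamma,\qquad
 0\le\Gamma\le I_n,\qquad\|\Gamma\|_F^2\le\tr\Gamma=\frac nw,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

The tent $h_{j,x}(k)=\sum_{l\le k}e_{j,x}(l)$ is bounded by $\sqrt w$ and vanishes unless $x<k<x+2^j$. Let $\Pi$ be a symmetric measure on $\mathbb R$ of total mass at most $p$. Let $\theta_{j,x}$ be independent compound Poisson variables with L\'evy measures $2^{-j}\Pi$, and put
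\[
 v^\Pi_k=n^{-1/2}\sum_{j,x}\theta_{j,x}h_{j,x}(k).
\]
This sequence is strictly stationary. With this noise,
\begin{equation}\label{returns}
 \sqrt n\,\Delta Y=\sqrt c\,G+\sum_{j,x}\theta_{j,x}\mathbf e_{j,x},\qquad G\sim N(0,I_n).
\end{equation}

\begin{lemma}\label{shot}
Let $w$, $p$ and $\Pi$ depend on $n$, with $w\to\infty$ and $3Hp\le w^{-\gamma}$. Suppose that there is $\zeta>0$ such that, for every integer $r\ge2$,
\begin{equation}\label{cumulant}
 H(w/n)^{r/2}\int|z|^r\,\Pi(\dd z)=O(n^{-\zeta r}).
\end{equation}
Then the bounded noise $(\psi_1(v^\Pi_k))_k$ satisfies $\alpha(k)\le k^{-\gamma}$ for all $k\ge1$. With probability tending to $1$, it coincides with $v^\Pi$ on $\{0,\dots,n\}$, and $v_0^\Pi=0$.
\end{lemma}

\begin{proof}
With probability at least $1-Hp$, we have $\theta_{j,x}=0$ whenever $x<0<x+2^j$. On this event $v^\Pi_0=0$. Deleting these tents makes $(v_k^\Pi)_{k\le0}$ and $(v_k^\Pi)_{k\ge1}$ independent. Hence $\alpha(k)\le3Hp\le w^{-\gamma}$ for all $k\ge1$, while $\alpha(k)=0$ for $k\ge w$. Clipping does not increase $\alpha$.

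The variable $v_0^\Pi$ is centered, and its $r$th cumulant is bounded by the left-hand side of \eqref{cumulant}. Thus $\E(v_0^\Pi)^r=O(n^{-\zeta r})$ for even $r$. Taking $r>1/\zeta$ gives $\PP(\max_{0\le k\le n}|v^\Pi_k|>1)\to0$.
\end{proof}

\subsection{The lower bound for all estimators}
We match characteristic functions on a long interval. J.~Jacod and M.~Rei\ss\ \cite{JR} used this device for L\'evy processes without noise. Here it is applied separately to each tent.

\begin{proof}[Proof of Theorem \ref{thm-lower}]
Suppose that two admissible models have $c=1$ and $c=1+\varepsilon$, and that their laws of $Y$ are at total variation distance at most $1/2+o(1)$. Then every estimator errs by at least $\varepsilon/2$ with probability at least $1/4-o(1)$ in one of them. We exhibit such a pair for each term in $\varepsilon_n$.

The first term is classical \cite{GJ}. For i.i.d.\ $N(0,1)$ noise, $Y_0$ is independent of $(Y_1,\dots,Y_n)$, and its law does not involve $c$. The Kunitomo--Sato transform \cite[Section 2.4]{ANW} maps $(Y_1,\dots,Y_n)$ bijectively to independent centered normal variables with variances
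\[
 c+4n\sin^2\left(\frac{(2k-1)\pi}{2(2n+1)}\right),\qquad k=1,\dots,n.
\]
The relative entropy is therefore at most $C\varepsilon^2\sum_k(1+k^2/n)^{-2}\le C\varepsilon^2\sqrt n$. By Pinsker's inequality, we may take $\varepsilon$ to be a small multiple of $n^{-1/4}$.

For the second term, put $\varepsilon=\sqrt{w/n}$ and $T=\sqrt{6\log n}$. Let $\chi$ be as in the proof of Lemma \ref{compare}, and let $\phi$ be the real even Schwartz function with $\int e^{\sqrt{-1}tz}\phi(z)\,\dd z=-t^2\chi(t)/2$. Let $\Pi_+$ and $\Pi_-$ be the positive and negative parts of the signed measure $\varepsilon T^3\phi(Tz)\,\dd z$. They are symmetric, have mass at most $p=\varepsilon T^2\int|\phi|$, and satisfy
\begin{equation}\label{match}
 \int(e^{\sqrt{-1}tz}-1)\,(\Pi_+-\Pi_-)(\dd z)=-\frac{\varepsilon t^2}2,\qquad|t|\le T.
\end{equation}
Take for $w$ the largest power of $2$ such that $3p\log_2n\le w^{-\gamma}$. Then
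\[
 w\asymp\big(n/\log^4n\big)^{1/(1+2\gamma)},\qquad
 \varepsilon\asymp n^{-\gamma/(1+2\gamma)}(\log n)^{-2/(1+2\gamma)}.
\]
Since $\int|z|^r\Pi_\pm(\dd z)=O(p)$ for each $r$, Lemma \ref{shot} applies to both measures.

We compare the model with $c=1$ and noise $\psi_1(v^{\Pi_+})$ to the model with $c=1+\varepsilon$ and noise $\psi_1(v^{\Pi_-})$. The data are determined by $v_0$ and $\Delta Y$. By Lemma \ref{shot}, it thus suffices to compare the two laws of \eqref{returns}, at a cost of $o(1)$. Denote their coefficients by $\theta^\pm_{j,x}$.

Let $g,g'$ be standard normal variables, independent of each other and of the coefficients. By \eqref{match}, the characteristic functions of
\[
 g+\theta^+_{j,x}\qquad\text{and}\qquad g+\sqrt{\varepsilon2^{-j}}\,g'+\theta^-_{j,x}
\]
agree on $[-T,T]$. Both are bounded in modulus by $e^{-t^2/2}$, so the densities differ by at most $Ce^{-T^2/2}=Cn^{-3}$. Both variables have bounded second moments, so each puts mass at most $Cn^{-2}$ outside $[-n,n]$. Their total variation distance is therefore at most $Cn^{-2}$.

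Since $|\mathbf e_{j,x}|\le1$, the vector $G$ has the law of $g\,\mathbf e_{j,x}$ plus an independent Gaussian vector. We can thus replace $\theta^+_{j,x}$ by $\sqrt{\varepsilon2^{-j}}\,g'_{j,x}+\theta^-_{j,x}$ in \eqref{returns}, one pair $(j,x)$ at a time, with independent standard normal $g'_{j,x}$. Each step changes the law by at most $Cn^{-2}$. At most $2nH$ of the vectors $\mathbf e_{j,x}$ are nonzero, so the total change is $o(1)$.

By \eqref{frame}, it remains to compare the convolutions of the law of $\sum\theta^-_{j,x}\mathbf e_{j,x}$ with
\[
 N\big(0,(1+\varepsilon)I_n-\varepsilon\Gamma\big)\qquad\text{and}\qquad N\big(0,(1+\varepsilon)I_n\big).
\]
Let $x_i\in[0,1/2]$ be the eigenvalues of $\varepsilon\Gamma/(1+\varepsilon)$. The relative entropy of the first Gaussian law with respect to the second is
\[
 \frac12\sum_i\big(-x_i-\log(1-x_i)\big)\le\frac12\sum_ix_i^2\le\frac{\varepsilon^2n}{2w}=\frac12.
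\]
By Pinsker's inequality their total variation distance is at most $1/2$, and convolution does not increase it.
\end{proof}

\subsection{The lower bound for quadratic estimators}
Let $P$ be a polynomial of degree at most $2$ in independent standard normal variables and symmetric signs. Hypercontractivity gives $\E P^4\le81(\E P^2)^2$ (see \cite[Chapters 9 and 11]{OD}). By the Paley--Zygmund inequality,
\begin{equation}\label{PZ}
 \PP\big(|P|\ge\|P\|_2/2\big)\ge1/144.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm-quad}]
Put $\varepsilon=\sqrt{w/n}$ and $p=\varepsilon^2$, where $w$ is the largest power of $2$ such that $3p\log_2n\le w^{-\gamma}$. Then $\varepsilon\asymp(n^\gamma\log n)^{-1/(2+2\gamma)}$. Let $\Pi$ put mass $p/2$ at each of $\pm\varepsilon^{-1/2}$. The left-hand side of \eqref{cumulant} is at most $\varepsilon^{r/2}$, so Lemma \ref{shot} applies.

Suppose that $\PP(|V-c|>\varepsilon/30)<1/300$ in the two noise-free models $c=1$ and $c=2$, since otherwise there is nothing to prove. In these models $V=Q_0+c\,G^\top QG$, and \eqref{PZ} gives $\|V-c\|_2\le\varepsilon/15$. Computing the means and the variance, we obtain
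\[
 |Q_0+\tr Q-1|\le\frac{\varepsilon}{15},\qquad|\tr Q-1|\le\frac{2\varepsilon}{15},\qquad\|Q\|_F\le\frac{\varepsilon}{15}.
\]

Now take $c=1$ and the noise $v^\Pi$. Each $\theta_{j,x}$ is $\varepsilon^{-1/2}$ times a sum of $\nu_{j,x}$ independent signs, where $\nu_{j,x}$ is Poisson with mean $p2^{-j}$. Given these counts, $V-1$ is a polynomial as in \eqref{PZ}. Its mean is $Q_0+\tr Q-1+M$, where
\[
 M=\varepsilon^{-1}\sum_{j,x}\nu_{j,x}\,\mathbf e_{j,x}^\top Q\,\mathbf e_{j,x}.
\]
By \eqref{frame}, $\|\Gamma\|_F\le1/\varepsilon$, and
\begin{align*}
 \E M&=\varepsilon\tr\big(Q(I_n-\Gamma)\big)\ge\varepsilon\big(\tr Q-\|Q\|_F\|\Gamma\|_F\big)\ge0.8\,\varepsilon,\\
 \Var M&=\sum_{j,x}2^{-j}(\mathbf e_{j,x}^\top Q\,\mathbf e_{j,x})^2
 \le\sum_{j,x}2^{-j}|Q\,\mathbf e_{j,x}|^2\le\|Q\|_F^2\le\frac{\varepsilon^2}{225}.
\end{align*}
By Chebyshev's inequality, $M\ge\varepsilon/2$ with probability at least $0.9$. On this event the conditional $L^2$ norm of $V-1$ exceeds $0.4\,\varepsilon$. Hence \eqref{PZ} gives $\PP(|V-1|>\varepsilon/30)\ge1/160$. Clipping the noise changes this probability by $o(1)$, uniformly in $V$, which proves the theorem.
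\end{proof}

\section{Concluding Remark}\label{conc}
For stationary, polynomially mixing noise that is independent of the price, the optimal exponent depends on the mixing rate alone. When $\gamma<1$, a fixed weighting of frequencies cannot attain it.

Several questions remain. For $\gamma\le1/2$, our upper and lower bounds differ by a power of $\log n$. The filter was tuned for the proofs rather than for realistic sample sizes, and we have not established a central limit theorem. Our results do not cover jumps, noise that depends on the price, or long-memory noise that is not strongly mixing, such as fractional Gaussian noise with Hurst index above $1/2$.

\end{document}
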